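# The limits of neutral algorithms for games and linear programming

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We ask how many rounds an iterative method needs to solve a matrix game. Let $\mathbf M$ have $n$ rows, $m$ columns and entries in $[0,1]$. Freund and Schapire [8] showed that multiplicative weights finds an $\epsilon$-optimal strategy in $O(\ln n/\epsilon^2)$ rounds. They also proved that a variant of it has the best possible convergence rate when one column is revealed per round.

Their lower bound rests on the learner's ignorance of $\mathbf M$. A method that holds the whole matrix can do much more in a round. For example, it can

- multiply $\mathbf M$ by as many vectors as it likes;
- solve linear systems built from $\mathbf M$, as interior point methods do; or
- keep matrices or tensors as its iterates and transform them entry by entry.

Counting queries says nothing about such methods, because one round reads the whole input. In particular, it cannot tell us whether the $\sqrt n$ in the iteration bound of interior point methods [20] is necessary.

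These methods do share one limitation with multiplicative weights: they make no use of the names of the rows and columns. We call a deterministic algorithm of this kind *neutral*. In this paper we show that neutrality alone forces polynomially many rounds. No complexity assumption is needed, and the computation within a round is unlimited.

We first give a neutral algorithm whose error after $T+1$ rounds is at most $8\ln n\ln m/T^2$. We then consider neutral algorithms that keep one state for each row and column, and that may solve any number of arbitrarily reweighted linear systems in each round. On games with at most $n$ rows and columns, they need $\Omega(\min\{\sqrt n,1/\sqrt\epsilon\})$ rounds. This is tight within a factor of $O(\ln n)$ whenever $1/\epsilon$ is polynomial in $n$. Thus no choice of weights, step sizes or corrector steps within this class improves the square root.

Finally, we allow a state for every $h$-tuple of rows and columns, for any fixed $h$. The rate $1/T^2$ remains optimal up to logarithmic factors. Moreover, for $e^{-n}\le\epsilon\le n^{-3}$, such algorithms need $n^{1/3-o(1)}\ln^{2/3}(1/\epsilon)$ rounds. For this larger class we do not close the gap between $n^{1/3}$ and $\sqrt n$. None of our lower bounds covers algorithms that break symmetry by randomization or by the order of the input.

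Section 2 defines the two classes of algorithms, and Section 3 proves the upper bound. Section 4 discusses earlier work. Section 5 proves the square-root lower bound and applies it to linear programming. Section 6 develops a way to hide information from algorithms that work with tuples, and Section 7 uses it to prove the last two lower bounds.

## 2 Neutral algorithms

The entry $\mathbf M(i,j)$ is the row player's loss. For mixed strategies $\mathbf P$ and $\mathbf Q$ we write $\mathbf M(\mathbf P,\mathbf Q)=\mathbf P^{\mathrm T}\mathbf M\mathbf Q$, and $v$ denotes the value of the game. We call $\mathbf P$ *$\epsilon$-optimal* if $\max_j\mathbf M(\mathbf P,j)\le v+\epsilon$. Rows and columns are both called *actions*, and $S$ is the set of all actions. We write $[d]=\{1,\dots,d\}$, and $\mathbb 1[\cdot]$ for an indicator.

Our algorithms store *states*, which may be arbitrary objects. The functions that update them may depend on the round and need not be computable.

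**Algorithms of order $h$.** The *type* of a tuple of actions records which members are rows, which members are equal, and the entries of $\mathbf M$ between members. An algorithm of order $h$ keeps a state for each $u\in S^h$, initially its type. On each round:

1. for each $w\in S$, it lists the type of $(u,w)$ and the states of the $h$ tuples obtained by substituting $w$ for one member of $u$;
2. it replaces the state of $u$ by a function of that state and of the multiset of these lists.

Multiplicative weights has order 1, provided that ties among best responses are averaged. At order 2, a matrix product or an entrywise operation takes one round. An inverse takes $O(\log|S|)$ rounds, because it is a polynomial in the matrix whose coefficients are determined by the traces of its powers.

**Linear-algebraic algorithms.** These keep one state per action, initially "row" or "column". They use three kinds of symmetric $S\times S$ matrices:

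- for each real function $\psi$, the matrix $\mathbf M_\psi$ that has $\psi(\mathbf M(i,j))$ in positions $(i,j)$ and $(j,i)$, and zeros elsewhere;
- for each state $c$, the diagonal matrix $\mathbf I_c$ that indicates the actions currently in state $c$;
- the all-ones matrix $\mathbf E$.

A *word* is a product of these matrices, of any length. On each round, action $u$ learns $\mathbf W(u,u)$ and the trace of $\mathbf W$ for every word $\mathbf W$. Its new state is any function of these numbers.

The words $\mathbf M_\psi\mathbf I_c\mathbf E$ and $\mathbf E\mathbf I_c\mathbf E$ simulate a round of order 1. Every diagonal matrix computed from the states is a combination of the $\mathbf I_c$. So, by the remark on inverses, one round can solve any number of linear systems assembled from $\mathbf M$ and such diagonal matrices. It can also compute their determinants, eigenvalues and leverage scores.

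In both classes, the estimate of $v$ is a function of the multiset of final states. If a strategy is required, then $\mathbf P(i)$ is a function of this multiset and of the state of $i$, or of $(i,\dots,i)$. An $\epsilon$-optimal $\mathbf P$ gives an estimate within $\epsilon$ after a constant number of further rounds. We therefore state our lower bounds for the value.

Each class contains an algorithm that remembers everything it learns. We call its states *colors*. By induction, the states of any other algorithm in the class are functions of the colors. Two games are *equivalent for $T$ rounds* if they have the same multiset of colors after $T$ rounds. Every $T$-round algorithm in the class then gives them the same estimate.

## 3 The basic algorithm

Our basic algorithm has order 1, and we call it CA, for "class averaging". A *$t$-class* is a maximal set of actions with the same color after $t$ rounds. CA runs for $T+1$ rounds. It then solves the game in which the row player may only use strategies that are constant on $T$-classes. The final colors determine this restricted game, since the color of a column records its average entry on every $T$-class of rows.

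**Theorem 1** *For every $n\times m$ matrix $\mathbf M$ with entries in $[0,1]$ and every $T\ge1$, the strategy $\hat{\mathbf P}$ returned by* CA *satisfies*
$$\max_j\mathbf M(\hat{\mathbf P},j)\le v+\frac{8\ln n\,\ln m}{T^2}.$$

This bounds the number of rounds and not the running time, since the restricted game may be large.

For a mixed strategy $\mathbf P$, let $\mathbf P_t$ be the result of averaging it over each $t$-class. The proof uses the logarithm of the size of a class as a potential, to show that these averages move very little in total.

**Lemma 2** *For every row strategy $\mathbf P$,* $\ \sum_{t\ge0}\|\mathbf P_{t+1}-\mathbf P_t\|_1\le2\ln n$.

**Proof:** By the triangle inequality we may assume that $\mathbf P$ is a single row. Let $s_t$ be the size of its $t$-class. These classes are nested, so
$$\|\mathbf P_{t+1}-\mathbf P_t\|_1=2\left(1-\frac{s_{t+1}}{s_t}\right)\le2\ln\frac{s_t}{s_{t+1}}.$$
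The sum telescopes. ■

**Proof of Theorem 1:** Let $\hat v$ be the value of the restricted game, and let $\mathbf Q$ be an optimal column strategy in it. Let $\mathbf P$ be an optimal row strategy in $\mathbf M$.

Two rows in the same $(b+1)$-class have the same loss against $\mathbf Q_b$, and the corresponding statement holds for columns. Hence
$$\mathbf M(\mathbf P_a,\mathbf Q_b)=\mathbf M(\mathbf P,\mathbf Q_b)\le v\qquad\text{if }a>b,\tag{1}$$
$$\mathbf M(\mathbf P_a,\mathbf Q_b)=\mathbf M(\mathbf P_a,\mathbf Q)\ge\hat v\qquad\text{if }a<b\text{ and }a\le T.\tag{2}$$
Let $1\le t\le T$. By Eq. (1), $\mathbf P_t$ and $\mathbf P_{t+2}$ have the same loss against $\mathbf Q_{t-1}$. Therefore
$$\begin{aligned}
\hat v-v&\le\mathbf M(\mathbf P_t,\mathbf Q_{t+1})-\mathbf M(\mathbf P_{t+2},\mathbf Q_{t+1})\\
&=(\mathbf P_t-\mathbf P_{t+2})^{\mathrm T}\,\mathbf M\,(\mathbf Q_{t+1}-\mathbf Q_{t-1})\\
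&\le\tfrac12\,\|\mathbf P_t-\mathbf P_{t+2}\|_1\,\|\mathbf Q_{t+1}-\mathbf Q_{t-1}\|_1 .
\end{aligned}$$
The last line holds because subtracting $1/2$ from every entry of $\mathbf M$ does not change the product. Now take square roots and sum over $t$. The Cauchy–Schwarz inequality and Lemma 2, applied to both players, give
$$T\sqrt{2(\hat v-v)}\le\sqrt{4\ln n\cdot4\ln m}.\qquad ■$$

## 4 Relation to earlier work

Most lower bounds for solving games restrict access to the matrix. Klein and Young [16] extended the bound of [8] to a wide range of $\epsilon$. With one pair of matrix-vector products per round, about $1/\epsilon$ rounds suffice [19]. Karmarkar, O'Carroll and Sidford [15] reduced this to $\epsilon^{-2/3}$ up to logarithmic factors, which matches a lower bound of Kornowski and Shamir [17]. Wu and Fang [23] treat randomized algorithms. These bounds do not apply when a round may use unboundedly many products or solve a linear system.

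For interior point methods, Todd and Ye [22] proved a lower bound of order $n^{1/3}$ for a family of primal-dual step rules. Deza, Nematollahi and Terlaky [6] came close to $\sqrt n$ for methods that follow the standard central path. Their examples rely on redundant constraints, whose effect the reweighting of Lee and Sidford [18] removes. Allamigeon et al. [1, 2] obtained exponential bounds for path-following methods, using extremely large coefficients. Our bounds assume nothing about paths or step rules, and our coefficients have $O(\log n)$ bits. They assume neutrality instead.

The colors of order $h$ are those of the Weisfeiler–Leman algorithm [4], whose rounds also correspond to the depth of symmetric circuits [11]. Grohe, Kersting, Mladenov and Selman [12] showed that the colors of order 1 determine the value of a linear program once they have stabilized. Chen et al. [5] applied the same principle to graph neural networks. Theorem 1 is a quantitative version that does not wait for stabilization.

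Long refinement sequences were built from parity constraints by Fürer [9], and by Berkholz and Nordström [3]. Section 6 follows their approach, using the bijective argument of Hella [13]. The new difficulty is that the obvious linear relaxation of such constraints can lose a constant factor of accuracy at each layer. That would give only about $\ln(1/\epsilon)$ rounds. We control the loss with low-degree polynomials, an idea used for refereed games by Feige and Kilian [7] and for linear programs by Kalai, Raz and Regev [14]. The use in Section 5 of an orthogonal matrix in place of a permutation is standard in the study of spectral invariants [10].

## 5 The square-root lower bound

**Theorem 3** *For every $T\ge0$ there are two games, each with at most $64(T+2)^2$ rows and at most as many columns, such that:*

1. *their values differ by at least $1/(32(T+2)^2)$; and*
2. *they are equivalent for $T$ linear-algebraic rounds.*

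The games consist of layers through which a signal must pass. The signal enters and leaves each layer in orthogonal subspaces, so no linear operation carries it across. Nonnegativity of the mixed strategy does carry it across, with almost no loss.

Let $D=2T+3$. Let $\Gamma$ be a vector space over $\mathbb F_2$ whose size $r$ satisfies $4D<r\le8D$, and put $\chi_k(x)=(-1)^{k\cdot x}$. The rows and the columns form layers
$$R_t=\{(t,x,\sigma):x\in\Gamma,\ \sigma=\pm1\},\qquad 1\le t\le D,$$
$$C_t=\{(t,k,\tau):k\in\Gamma\setminus\{0\},\ \tau=\pm1\},\qquad 0\le t\le D,$$
which we arrange in the order $C_0,R_1,C_1,\dots,R_D,C_D$. For $z\in\Gamma$, the entry of $\mathbf N^z$ in row $(s,x,\sigma)$ and column $(t,k,\tau)$ is
$$\tau\left(\chi_k(x)\,\mathbb 1[s=t]-\sigma\chi_k(x)\,\mathbb 1[s=t+1]+\frac{\mathbb 1[t=0]-\chi_k(z)\,\mathbb 1[t=D]}{D}\right).\tag{3}$$
Let $\mathbf M^z=(2+\mathbf N^z)/4$, entry by entry. The two games are $\mathbf M^0$ and $\mathbf M^z$ for any fixed $z\ne0$.

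Call a layer *plain* if all of its actions have the same color.

**Lemma 4** *Let $2\le a<b\le D-1$. In either game, if all layers from $R_a$ to $R_b$ are plain, then all layers strictly between $R_a$ and $R_b$ are still plain after the next round.*

**Proof:** Consider one of the layers from $R_a$ to $R_b$. Its entries in (3) against an adjacent layer are $\pm1$. On these blocks, $\psi(\mathbf M)$ is therefore a constant plus $\lambda\mathbf N$, where $\lambda$ depends only on $\psi$. Its entries against any other action are constant across the layer. So, when we apply $\mathbf M_\psi$ to a vector that is supported on this layer and sums to zero, only the term $\lambda\mathbf N$ matters.

For $a\le t<b$ and $k\ne0$, define three such vectors:

- $\alpha$ equals $\chi_k(x)$ on $R_t$;
- $\beta$ equals $\tau$ on the two columns $(t,k,\tau)$;
- $\gamma$ equals $\sigma\chi_k(x)$ on $R_{t+1}$.

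Orthogonality of characters gives
$$\mathbf M_\psi\alpha=2r\lambda\beta,\qquad\mathbf M_\psi\beta=2\lambda(\alpha-\gamma),\qquad\mathbf M_\psi\gamma=-2r\lambda\beta .$$
The matrix $\mathbf E$ annihilates these vectors, and each $\mathbf I_c$ acts on a plain layer as $0$ or $1$. Hence every word acts on the span of $\alpha,\beta,\gamma$ by a $3\times3$ matrix that does not depend on $k$.

The matrices $\mathbf M_\psi$ and $\mathbf E$ also annihilate the vector $\sigma$ on each of our row layers. They likewise annihilate every zero-sum function of $k$ alone on each of our column layers. Every word acts as a scalar on each of these spaces.

Now take the diagonal block of a word on $R_t$, where $a<t<b$. It acts as a scalar on each of
$$\mathrm{span}\{\chi_k:k\neq0\},\qquad\mathrm{span}\{\sigma\chi_k:k\neq 0\},\qquad\mathrm{span}\{\sigma\}.$$
So does its transpose, since the transpose of a word is a word. The block therefore also preserves the orthogonal complement of these spaces, which consists of the constants. Thus it is a combination of four orthogonal projections, each with constant diagonal.

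The same argument applies to $C_t$ for $a\le t<b$. The spaces are now the functions odd in $\tau$, the zero-sum functions of $k$, and the constants. In both cases all actions of the layer learn the same numbers. ■

**Proof of Theorem 3:** There are $2rD$ rows and $2(r-1)(D+1)$ columns. Both numbers are at most $16(D+1)^2=64(T+2)^2$.

We begin with property 1. In $\mathbf N^0$, the uniform mixture of the rows $(t,0,+1)$ has loss zero against every column. In $\mathbf N^z$, let the column player mix uniformly over the columns $(t,k,+1)$. Let $\kappa(x)$ be the mean of $\chi_k(x)$ over $k\ne0$. It equals $1$ at $x=0$ and $-1/(r-1)$ elsewhere. The loss of row $(t,x,\sigma)$ is
$$\frac1{D+1}\left((1-\sigma)\kappa(x)+\frac{1-\kappa(z)}D\right)\ge\frac1{D+1}\left(\frac1D-\frac2{r-1}\right)\ge\frac1{2D(D+1)}.$$
Dividing by 4 gives property 1.

For property 2, let $t_0=T+2$. By Lemma 4, the layers from $R_{2+s}$ to $R_{D-1-s}$ are plain after $s\le T$ rounds. In particular, $R_{t_0}$ stays plain throughout, in both games.

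Let $\pi$ be the permutation of $S$ that fixes all layers up to and including $R_{t_0}$, and acts on later layers by
$$(t,x,\sigma)\mapsto(t,x+z,\sigma),\qquad(t,k,\tau)\mapsto(t,k,\tau\chi_k(z)).$$
Let $\mathbf U$ be the orthogonal matrix that agrees with $\pi$ outside $R_{t_0}$ and acts as follows on $R_{t_0}$. It multiplies each vector $\chi_k$ by $\chi_k(z)$ and fixes each vector $\sigma\chi_k$, for all $k\in\Gamma$.

By Eq. (3), $\mathbf M^z(\pi i,\pi j)=\mathbf M^0(i,j)$ for every row $i\notin R_{t_0}$. On $R_{t_0}$, the matrix $\mathbf U$ takes column $j$ of $\psi(\mathbf M^0)$ to column $\pi j$ of $\psi(\mathbf M^z)$. To see this, note that the column is a constant plus $\lambda\tau\chi_k$ if $j\in C_{t_0}$, a constant minus $\lambda\tau\sigma\chi_k$ if $j\in C_{t_0-1}$, and a constant otherwise. Hence $\mathbf U\mathbf M^0_\psi\mathbf U^{\mathrm T}=\mathbf M^z_\psi$. Also $\mathbf U\mathbf E\mathbf U^{\mathrm T}=\mathbf E$.

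We show by induction that $\pi$ preserves colors for $T$ rounds. Suppose that it does so before some round. Since $R_{t_0}$ is plain, $\mathbf U$ conjugates each $\mathbf I_c$ of the first game to that of the second. It therefore conjugates every word. So traces agree, and diagonal entries outside $R_{t_0}$ correspond under $\pi$. On $R_{t_0}$ the two diagonals are constant and have the same sum, so they agree as well. ■

### 5.1 Application to linear programming

**Corollary 5** *Let $T^*$ be the least number of rounds in which a linear-algebraic algorithm can estimate, within $\epsilon\le1/2$, the value of every game with at most $n\ge2$ rows and columns. Then*
$$\tfrac18\min\{\sqrt n,\ 1/\sqrt\epsilon\}-2\ \le\ T^*\ \le\ O\left(\min\{\sqrt n\,\ln(n/\epsilon),\ \ln n/\sqrt\epsilon\}\right).$$

**Proof:** If $T$ is below the left side, then the games of Theorem 3 are small enough and their values differ by more than $2\epsilon$. The second upper bound is Theorem 1.

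The first upper bound is the standard one for short-step path following [20]. We apply it, starting from the uniform strategy, to the problem of minimizing $u$ over mixed strategies $\mathbf P$ with $\mathbf M^{\mathrm T}\mathbf P\le u\mathbf 1$. Each Newton system is assembled from $\mathbf M$, diagonal matrices and the all-ones vector, so it takes $O(1)$ rounds. ■

For the games of Theorem 3, this linear program has coefficients of $O(\log n)$ bits. Accuracy $1/n$ already requires $\Omega(\sqrt n)$ successive rounds of linear systems. This holds for every deterministic rule that computes its weights and right-hand sides neutrally from earlier solutions and exact leverage scores. The iterates need not be feasible or near any central path.

## 6 Hiding information from higher orders

The games of Section 5 are easy at order 2. The large entries of $\mathbf N\mathbf N^{\mathrm T}$ link equal values of $x$ in consecutive layers, and repeated squaring then links the two ends. To prevent this, we use a signal so large that no $h+1$ actions can describe it.

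Let $q$ be a prime and let $d\le q$. Let $X$ be the space of polynomials over $\mathbb F_q$ in two variables, of degree less than $d$ in each. The values on the grid $[d]^2$ serve as coordinates on $X$.

A *step* is an invertible map $z\mapsto z+z(p)f$, where $p\in[d]^2$ and $f\in X$. A *chain* is a sequence of steps $(p_t,f_t)$ for $0\le t<D$. Its *trajectories* are the sequences $z=(z_0,\dots,z_D)$ with
$$z_{t+1}=z_t+z_t(p_t)f_t .$$
They form a vector space, and a nonzero trajectory is nonzero at every time.

A *probe* is a time $t\in\{0,\dots,D\}$ together with a set $V\subseteq\mathbb F_q^2$ of at most $\rho$ points. A *reading* of the probe is the restriction to $V$ of some polynomial in $X$. A trajectory $z$ gives the reading $z_t|_V$. Put $G=2d^2$.

**Lemma 6** *Let $a,h,\rho\geq1$. Suppose that $G$ divides $D$, that $D<q^a$ with $a$ an integer, and that*
$$d^2\ge(2h+3)(a+3\rho).\tag{4}$$
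*Then there is a chain with the following property. Let $t_0<D$ be a multiple of $G$. Take at most $h+1$ probes with times at most $t_0$, and at most $h+1$ probes with times at least $t_0+G$. For any trajectories $z$ and $z'$, some trajectory agrees with $z$ on the early probes and with $z'$ on the late ones.*

**Proof:** See the appendix. ■

Fix such a chain. We consider games whose rows and columns are each divided into *groups*. Every group has a probe and contains one action for each reading of that probe. For an action $u$ and a trajectory $z$, let $u+z$ be the action in the same group obtained by adding the reading given by $z$.

Let $\mathbf M$ and $\mathbf M'$ be two such games on the same actions, and let $z^*$ be a trajectory. We call the pair *twisted by $z^*$* if
$$\mathbf M'(i+z,j+z)=\mathbf M(i,j)\tag{5}$$
for all $i$, $j$ and $z$ that meet two conditions: $j+z=j$ if $j$ has time $0$, and $j+z=j+z^*$ if $j$ has time $D$.

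**Lemma 7** *If $D>2(T+h)(h+1)G$, then the games of a twisted pair are equivalent for $T$ rounds at order $h$.*

**Proof:** Put $H=(h+1)G$. Call tuples $u$ and $u'$ *$k$-matched* if $u'=u+z$ for a trajectory $z$ with two properties. It agrees with $0$ on the probes of all members with time at most $kH$. It agrees with $z^*$ on the probes of all members with time at least $D-kH$.

Being matched is inherited by subtuples and by smaller values of $k$. By Eq. (5), $0$-matched tuples have the same type in their respective games.

Suppose that $k<T+h$, and that $u$ and $u'$ have length at most $h$ and are $(k+1)$-matched by $z$. We claim that there is a bijection $\pi$ of $S$ such that $(u,w)$ and $(u',\pi w)$ are $k$-matched for every $w$. We choose a trajectory $\tilde z$ for each group and set $\pi w=w+\tilde z$ on that group. There are three cases.

- If the time of the group is strictly between $kH$ and $D-kH$, take $\tilde z=z$.
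- Suppose that the time is at most $kH$. Split $[kH,(k+1)H]$ into $h+1$ intervals of length $G$. One of them, $[t_0,t_0+G]$, has no member of $u$ in its interior. By Lemma 6, some $\tilde z$ agrees with $0$ on the group and on the members with time at most $t_0$, and with $z$ on the other members. Since $z$ vanishes on those early members, $u+\tilde z=u'$.
- If the time is at least $D-kH$, argue symmetrically with $z^*$ in place of $0$.

This proves the claim. By induction on $k\le T$, it follows that $k$-matched $h$-tuples have the same color after $k$ rounds, because $\pi$ pairs off the lists that they receive.

Finally, the empty tuple is $(T+h)$-matched with itself. Applying the claim $h$ times gives a bijection of $S^h$ under which every tuple is $T$-matched with its image. ■

## 7 Lower bounds at every order

### 7.1 Optimality of the convergence rate

We first show that no fixed order improves the exponent in Theorem 1.

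**Theorem 8** *There is an absolute constant $c>0$ such that, for all $h,T\ge1$, there are two games with $(2hT)^{O(h)}$ actions such that:*

1. *their values differ by at least $c\,h^{-6}(T+h)^{-2}$; and*
2. *they are equivalent for $T$ rounds at order $h$.*

**Proof:** Let $d=7(2h+3)$, $\rho=2d$, $a=1$ and $D=3(T+h)(h+1)G$. Let $q$ be a prime between $8dD$ and $16dD$. The hypotheses of Lemmas 6 and 7 hold. Put $\eta=d/q\le1/(8D)$.

For each $0\le t\le D$ and $y\in\mathbb F_q$ there is a group of columns with probe $(t,[d]\times\{y\})$. Such a column asserts the values of $z_t$ on the horizontal line at $y$.

For each $0\le t<D$ and $x\in\mathbb F_q$ there is a group of rows with probe $(t,\{x,x_t\}\times[d])$, where $x_t$ is the first coordinate of $p_t$. Such a row asserts the values of $z_t$ on two vertical lines, one of which contains $p_t$. It therefore also predicts the values of $z_{t+1}$ on the vertical line at $x$.

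Define three quantities, each zero except in the cases listed:

- $A(i,j)=1$ if $i$ and $j$ have the same time and disagree at a point where their lines cross.
- $B(i,j)=1$ if $j$ is one time step after $i$ and contradicts the prediction of $i$ at $(x,y)$.
- $b_z(j)=-1/D$ if $j$ has time $0$ and a nonzero reading, and $b_z(j)=1/D$ if $j$ has time $D$ and its reading differs from the one given by $z$.

Let $\mathbf N^z(i,j)=A(i,j)-B(i,j)+b_z(j)$, which lies in $[-1,1]$. Fix a nonzero trajectory $z^*$. Our games are $(1+\mathbf N^0)/2$ and $(1+\mathbf N^{z^*})/2$. Adding a trajectory to both actions preserves $A$ and $B$, so the pair is twisted by $z^*$. Lemma 7 gives property 2.

For property 1, we use the fact that a nonzero polynomial on a line vanishes on at most a fraction $\eta$ of it.

In $\mathbf N^0$, let the row player mix uniformly over the rows with reading zero. A column with reading zero then yields loss zero. Any other column gains at most $1/D$ from $A$, or from $b_0$ if its time is $D$. It loses at least $(1-\eta)/D$ through $B$, or through $b_0$ if its time is $0$. So the value is at most $\eta/D\le1/(8D^2)$.

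In $\mathbf N^{z^*}$, let the column player mix uniformly over the columns with reading zero. For a row with reading zero, $A$ and $B$ vanish. For any other row, the mean of $A$ is at least $(1-\eta)/(D+1)$ and the mean of $B$ is at most $1/(D+1)$. Also, $z^*_D$ vanishes on fewer than $d$ horizontal lines. So the value is at least
$$\frac1{D+1}\left(\frac{1-\eta}D-\eta\right)\ge\frac3{8D^2}.$$
The values of our games thus differ by at least $1/(8D^2)$, and $D=O(h^3(T+h))$. There are $O(Dq^{2d+1})$ actions. ■

### 7.2 Dependence on the size of the game

The size of the games in Theorem 8 has an exponent that grows with $h$. We now prove a bound in terms of $n$ whose exponent does not depend on the order.

**Theorem 9** *Fix $h\ge1$ and $0<\delta<1/3$. Let $n$ be sufficiently large, and let $e^{-n}\le\epsilon\le n^{-3}$. Then there are two games with at most $n$ actions such that:*

1. *their values differ by more than $2\epsilon$; and*
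2. *they are equivalent at order $h$ for $\lfloor n^{1/3-\delta}\ln^{2/3}(1/\epsilon)\rfloor$ rounds.*

We use a system of equations in the style of Sherali and Adams [21]. Let $k\ge1$, and put
$$\ell=k+d,\qquad\rho=k+2d,\qquad\eta=(d/q)^k.$$
Assume that $\ell\le q$ and $\eta\le1/2$. We only use probes with $V\subseteq[\ell]\times\mathbb F_q$. For each such probe $(t,V)$ and each reading $g$ there is a variable $\mu_{t,V}(g)\ge0$. Given a trajectory $z$, the equations are
$$\mu_{t,V}(g)=\sum_{g':\,g'|_V=g}\mu_{t,V'}(g')\qquad(V\subsetneq V'),\tag{6}$$
$$\mu_{t,V}(g)=\mu_{t+1,V}\big(g+g(p_t)f_t|_V\big)\qquad(t<D,\ p_t\in V),\tag{7}$$
$$\mu_{0,V}(g)=\mathbb 1[g=0],\qquad\mu_{D,V}(g)=\mathbb 1[g=z_D|_V].\tag{8}$$
For $z=0$ they are solved by $\mu_{t,V}(g)=\mathbb 1[g=0]$.

**Lemma 10** *If $z\ne0$, then every nonnegative $\mu$ violates one of these equations by at least $e^{-2\eta D}/(30kDq^{d+\rho})$.*

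**Proof:** Suppose that all the equations hold within $\theta$, and put $\Delta=q^\rho\theta$. We write $\mu_{t,V}(\mathcal E)$ for the total mass of a set $\mathcal E$ of readings. If $V\subseteq V'$ and an event is determined by the reading on $V$, then by Eq. (6) its masses on $V$ and on $V'$ differ by at most $\Delta$. We call passing from one set to the other a *move*.

Let $y_1,\dots,y_\ell$ be independent and uniform in $\mathbb F_q$. For $I\subseteq[\ell]$, put $Y(I)=\{(x,y_x):x\in I\}$, and let $Y=Y([\ell])$. For $t<D$, let $L$ be the horizontal line of the grid $[d]^2$ that contains $p_t$. Define
$$\alpha_t=\mathrm E\,\mu_{t,Y}(g\ne0),\qquad\beta_t=\mathrm E\,\mu_{t,Y\cup L}(g|_Y=0,\ g|_L\ne0).$$
One move gives $\mathrm E\,\mu_{t,Y\cup L}(g\ne0)\le\alpha_t+\beta_t+\Delta$. The map in Eq. (7) permutes the nonzero readings on $Y\cup L$. Hence
$$\alpha_{t+1}\le\alpha_t+\beta_t+3\Delta,\qquad\mu_{t,L}(g\ne0)\le\alpha_t+\beta_t+2\Delta.\tag{9}$$

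We next show that $\beta_t$ is much smaller than $\alpha_t$. Fix a nonzero reading $g_0$ on $L$. It determines a nonzero polynomial on the whole horizontal line through $L$. Choose a set $I_0\subseteq[\ell]$ of $k$ positions at which this polynomial is nonzero. For $I\subseteq I_0$, let
$$F(I)=\mathrm E\,\mu_{t,L\cup Y(I)}\big(g|_L=g_0,\ g|_{Y(I)}=0\big).$$
We claim that, for $x\in I$,
$$F(I)\le\frac dq\,F(I\setminus\{x\})+3\Delta.\tag{10}$$

Let $V=L\cup Y(I\setminus\{x\})\cup(\{x\}\times[d])$. A reading on $V$ determines a polynomial on the vertical line at $x$. If the reading extends $g_0$, then this polynomial is nonzero where the two lines cross.

Move from $L\cup Y(I)$ to $V\cup\{(x,y_x)\}$, which has at most $\rho$ points, and from there to $V$. The set $V$ does not depend on $y_x$, and a nonzero polynomial on the vertical line vanishes at $y_x$ with probability at most $d/q$. Averaging over $y_x$ and moving to $L\cup Y(I\setminus\{x\})$ proves Eq. (10).

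Applying Eq. (10) $k$ times gives $F(I_0)\le\eta\,\mu_{t,L}(g_0)+3k\Delta$. By nonnegativity and one more move, $g_0$ contributes at most $F(I_0)+\Delta$ to $\beta_t$. Summing over $g_0$ and using Eq. (9), we get
$$\beta_t\le\eta(\alpha_t+\beta_t+2\Delta)+(3k+1)q^d\Delta .$$
Since $\eta\le1/2$, it follows that $\beta_t\le2\eta\alpha_t+(6k+4)q^d\Delta$, and so
$$\alpha_{t+1}\le(1+2\eta)\alpha_t+13kq^d\Delta .$$

By Eq. (8), $\alpha_0\le\Delta$. The polynomial $z_D$ vanishes on fewer than $d$ vertical lines, so it vanishes on $Y$ with probability at most $\eta$. Eq. (8) therefore also gives $\alpha_D\ge1/2-\Delta$. Combining these bounds yields $1/2\le15kDq^de^{2\eta D}\Delta$. ■

**Proof of Theorem 9:** Let $K$ be the number of probes in use. The game has a row for each variable and two columns for each equation. If an equation reads $\sum_iA_i\mu_i=b$, then its two columns of $\mathbf N^z$ have entries $\pm(A_i-b/K)$, which lie in $[-1,1]$.

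The losses of $\mathbf P$ are then the residuals of $\mu=K\mathbf P$, divided by $\pm K$. So $\mathbf N^0$ has value $0$, and Lemma 10 bounds the value of $\mathbf N^{z^*}$ from below for any fixed $z^*\ne0$. Our games are $(1+\mathbf N^0)/2$ and $(1+\mathbf N^{z^*})/2$.

Group together the columns that differ only in $g$, and give them the probe $(t,V)$ of their equations. Adding a trajectory preserves all the coefficients $A_i$, and $b$ is nonzero only in Eq. (8). The pair is therefore twisted by $z^*$.

It remains to choose the parameters. Put $\Lambda=\ln(1/\epsilon)$ and $B=(n/\Lambda)^{1/3}\ge1$.

- Let $d=\lceil\sqrt{10(2h+3)a}\,\rceil$, where $a$ is a constant integer so large that $(4d+2)/a<\delta/2$.
- Let $q$ be a prime between $n^{1/a}$ and $2n^{1/a}$.
- Let $k$ be the least positive integer with $q^k\ge B$. Then $k\le a$ and $q^k\le qB$.
- Let $D$ be the largest multiple of $G$ not exceeding $\Lambda Bn^{-\delta/2}$.

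Since $\rho\le3a$, Eq. (4) holds. Since $\Lambda B=n^{1/3}\Lambda^{2/3}\le n$, we have $D<q^a$. For large $n$ we also have $\ell\le q$ and $\eta\le1/2$. With constants depending only on $h$ and $\delta$, the number of actions is
$$O(Dq^{2\rho})=O\big(\Lambda B^3n^{-\delta/2}q^{4d+2}\big)=o(n).$$
For large $n$, Lemma 7 applies with $T=\lfloor\Lambda Bn^{-\delta}\rfloor$, which gives property 2.

Finally, $\eta\le d^a/B$, so $2\eta D\le\Lambda/4$ for large $n$. Both $K$ and $30kDq^{d+\rho}$ are at most $n$. By Lem 10 and the assumption $\Lambda\ge3\ln n$, the values differ by at least
$$\frac{e^{-\Lambda/4}}{2n^2}\ge\frac{e^{-11\Lambda/12}}2>2\epsilon.\qquad ■$$

Consider now any deterministic neutral method for linear programming whose iterations each have polylogarithmic depth in matrix products, inverses, entrywise functions and contractions of tensors of bounded order. By Theorem 9, it needs $n^{1/3-o(1)}$ iterations to reach accuracy $n^{-3}$.

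## A Proof of Lemma 6

Every invertible linear map on $X$ is a product of $G=2d^2$ steps. To see this, apply Gaussian elimination in the grid coordinates. For each column, one step makes the pivot nonzero, and a second step scales the pivot and clears the rest of the column. Neither step disturbs the earlier columns. The identity is a step, and so is the inverse of a step.

Fix one such factorization for each map. Choose $D/G$ invertible maps independently and uniformly, and concatenate their factorizations to form the chain.

Fix $t_0$ and the two lists of probes. Condition on all the maps except the map $\phi$ that leads from time $t_0$ to time $t_0+G$. The evaluations made by the early probes span a space $Z_1$ of linear functions of $z_{t_0}$. Those made by the late probes span a space $Z_2$ of linear functions of $z_{t_0+G}=\phi(z_{t_0})$. Neither space depends on $\phi$, and each has dimension at most $(h+1)\rho$.

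The required trajectory exists whenever $Z_1$ and $Z_2\circ\phi$ intersect only in zero, since their values can then be prescribed independently. For each nonzero $\xi\in Z_2$, the function $\xi\circ\phi$ is uniform over the nonzero linear functions on $X$. The probability of failure is therefore at most
$$\frac{q^{2(h+1)\rho}}{q^{d^2}-1}.$$

We may assume that each list has exactly $h+1$ probes and that each probe lists exactly $\rho$ points, with repetitions allowed. There are at most $q^a$ choices of $t_0$, and at most $q^{a+2\rho}$ choices of each probe. The total probability of failure is thus at most
$$\frac{q^{\,a+(2h+2)(a+3\rho)}}{q^{d^2}-1}\le\frac{q^{\,d^2-3\rho}}{q^{d^2}-1}<1,$$
where the first inequality is Eq. (4). Hence some chain has the stated property. ■
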